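\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{cite}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\begin{document}

\title{A Counting Proof of an Inconsistency Result\\ for Partial Information Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Matthias, Makkeh, Wibral and Gutknecht that, for any number $n\geq 2$ of sources, no Partial Information Decomposition (PID) is non-negative, obeys the target chain rule, and is invariant under re-encoding. The three properties imply that unique and synergistic information cannot decrease when the target is enlarged. A target of two bits would then have to contain three. The proof needs no preliminary lemma and evaluates no conditional quantity. The same count shows, again for $n\geq 2$, that no PID of discrete variables has all its atoms monotone in the target, and that the three properties remain inconsistent on the class of non-degenerate Gaussian distributions.
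\end{abstract}

\section{Introduction}

Partial Information Decomposition (PID), introduced by Williams and Beer \cite{williams2010}, divides the information that several sources provide about a target into redundant, unique and synergistic atoms. Classical information theory fixes certain sums of these atoms but not the atoms themselves. Many further requirements have therefore been proposed, and several combinations of them cannot be met \cite{bertschinger2013,rauh2014,finn2018,gutknecht2026}. Liardi et al.~\cite{liardi2026} review the requirements and the known relations among them.

Three of the requirements are modelled directly on mutual information: the atoms should be non-negative, a chain rule should hold for composite targets, and relabelling outcomes should change nothing. Bertschinger et al.~\cite{bertschinger2013} proposed the chain rule and stated that, with non-negativity, it implies the identity property of Harder et al.~\cite{harder2013}. Finn and Lizier \cite[Theorem~6]{finn2018} showed, using invariance tacitly, that the chain rule, non-negativity and the identity property conflict. Matthias, Makkeh, Wibral and Gutknecht \cite[Theorem~1]{matthias2025} then proved directly that the three classical requirements are inconsistent for every $n\geq 2$. Theirs is the simplest earlier proof we know. It derives upper and lower bounds on redundancy and on conditional redundancy, expands one target in two orders, and applies the bounds to each of the four resulting terms.

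We replace this computation by a count. Let $S_1,S_2$ be independent fair bits, let $X=S_1\oplus S_2$, and consider the two-bit target $(S_1,X)$. The second source provides one bit about it. The component $S_1$ contributes a bit that is unique to the first source, and the component $X$ contributes a bit that neither source has alone. These are disjoint kinds of information, and a chain rule with non-negative terms allows none of them to shrink when the components are joined. The target would thus contain three bits.

The example is the one used in \cite{finn2018,matthias2025}, and the two monotonicity inequalities behind the count were considered separately by Rauh et al.~\cite{rauh2014,rauh2017}. Our contribution is to combine them into a direct proof; Section~\ref{sec:relation} gives the details. Since the count does not need the values of the conditional terms, it also applies without a chain rule and to Gaussian variables (Section~\ref{sec:generality}).

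\section{Background}

We follow the notation of \cite{matthias2025}. The sources $\mathbf{S}=(S_1,\ldots,S_n)$ and the target $T$ are jointly distributed and, except in Section~\ref{sec:gauss}, take finitely many values. For $\mathbf{a}\subseteq[n]:=\{1,\ldots,n\}$ we write $I(\mathbf{a};T)$ for the mutual information between $(S_i)_{i\in\mathbf{a}}$ and $T$. Logarithms are to base two.

\subsection{Partial Information Decomposition}

In the formulation of \cite{gutknecht2021,gutknecht2025}, an atom is labelled by a Boolean function $f$, where $f(\mathbf{a})=1$ means that the atom is part of $I(\mathbf{a};T)$.

\begin{definition}[Partial Information Decomposition]
Let $\mathcal{B}_n$ be the set of monotone functions $f$ from the subsets of $[n]$ to $\{0,1\}$ with $f(\emptyset)=0$ and $f([n])=1$. A PID assigns to every joint distribution of $(\mathbf{S},T)$ real numbers $\Pi(f;T)$, $f\in\mathcal{B}_n$, called atoms, subject to the consistency equations
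\begin{equation}\label{eq:consistency}
I(\mathbf{a};T)=\sum_{f:\,f(\mathbf{a})=1}\Pi(f;T)\qquad\text{for all }\mathbf{a}\subseteq[n].
\end{equation}
\end{definition}

In particular, the sum of all atoms is $I(\mathbf{S};T)$.

\subsection{Redundancy and Conditioning}

\begin{definition}[Redundant Information]
The redundant information associated with a PID is
\begin{equation}
I_\cap(\mathbf{a}_1,\ldots,\mathbf{a}_m;T):=\sum_{f:\,f(\mathbf{a}_1)=\cdots=f(\mathbf{a}_m)=1}\Pi(f;T).
\end{equation}
\end{definition}

Conditioning is defined as for mutual information. If $F(T)$ is an atom or a sum of atoms, then $F(T\mid Z)$ is the average, with weights $p(z)$, of the values of $F$ under the distributions of $(\mathbf{S},T)$ given $Z=z$. A linear identity or inequality that holds for every distribution therefore also holds conditionally.

\section{Candidate Properties}

The theorem concerns the following three properties, each required for all distributions.

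\begin{property}[Local Positivity (\textbf{LP})]
$\Pi(f;T)\geq 0$ for every $f\in\mathcal{B}_n$.
\end{property}

\begin{property}[Re-encoding Invariance (\textbf{REI})]
The atoms do not change when the outcomes of a source or of the target are relabelled bijectively.
\end{property}

\begin{property}[Target Chain Rule (\textbf{TCR})]
For every antichain $\alpha=\{\mathbf{a}_1,\ldots,\mathbf{a}_m\}$ of non-empty subsets of $[n]$, with $m\geq1$,
\begin{equation}
I_\cap(\alpha;(T_1,T_2))=I_\cap(\alpha;T_1)+I_\cap(\alpha;T_2\mid T_1).
\end{equation}
\end{property}

\section{Inconsistency Results}

We first prove the theorem of Matthias et al.\ and recover their two refinements of it (Section~\ref{sec:main}). We then compare the argument with earlier ones (Section~\ref{sec:relation}).

\subsection{Incompatibility of the Three Properties}\label{sec:main}

The idea is to follow the information that the second source does not provide. Part of it is available from the first source and part of it is not, and each part can only grow with the target.

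\begin{thm}[Matthias et al.~\cite{matthias2025}]\label{thm:main}
Let $n\geq 2$. No PID on $n$ sources satisfies \textbf{LP}, \textbf{TCR} and \textbf{REI}.
\end{thm}

\begin{proof}
Suppose that one does. Among the atoms with $f(\{2\})=0$, let $U(T)$ be the sum of those with $f(\{1\})=1$ and $V(T)$ the sum of the others. By \eqref{eq:consistency},
\begin{equation}\label{eq:split}
\begin{aligned}
I(S_1;T)&=I_\cap(\{1\},\{2\};T)+U(T),\\
I(\mathbf{S};T)&=I(S_2;T)+U(T)+V(T).
\end{aligned}
\end{equation}

\emph{Step 1: $U$ and $V$ grow with the target.}
Mutual information and $I_\cap$ obey the chain rule in the target, so by \eqref{eq:split} $U$ and $V$ do too. Their conditional terms are non-negative by \textbf{LP}. Dropping these terms, and using \textbf{REI} to swap the components, gives
\begin{equation}\label{eq:grow}
U(T_1,T_2)\geq U(T_1),\qquad V(T_1,T_2)=V(T_2,T_1)\geq V(T_2).
\end{equation}

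\emph{Step 2: Three bits do not fit into two.}
Let $S_1,S_2$ be independent fair bits, let any further sources be arbitrary, and put $X:=S_1\oplus S_2$. If $S_i$ is independent of a target, the atoms with $f(\{i\})=1$ vanish, being non-negative with sum zero. Now $S_2$ is independent of $S_1$, and each of $S_1,S_2$ is independent of $X$, so
\begin{equation}\label{eq:values}
U(S_1)=I(S_1;S_1)=1,\qquad V(X)=I(\mathbf{S};X)=1.
\end{equation}
The target $T:=(S_1,X)$ is a bijective function of $(S_1,S_2)$. Hence
\[
2=I(\mathbf{S};T)=I(S_2;T)+U(T)+V(T)\geq 1+U(S_1)+V(X)=3,
\]
a contradiction.
\end{proof}

Matthias et al.\ also note that two of the hypotheses can be weakened. They replace \textbf{LP} by two conditions on distinct sources $S_i,S_j$. Condition \textbf{NR} requires $I_\cap(\{i\},\{j\};T)=0$ if one of the two sources is independent of $T$. Condition \textbf{FR} requires $I_\cap(\{i\},\{j\};T)=H(T)$ if each of them determines $T$. The count covers these refinements as well.

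\begin{prop}[{\cite[Propositions 2 and 3]{matthias2025}}]\label{prop:weak}
In Theorem~\ref{thm:main}, \textbf{REI} may be replaced by invariance under swapping the two components of a target, and \textbf{LP} may be replaced by \textbf{NR} and \textbf{FR}.
\end{prop}

\begin{proof}
The swap in \eqref{eq:grow} is the only use of \textbf{REI}. We needed \textbf{LP} only for \eqref{eq:values} and to drop $U(X\mid S_1)$ and $V(S_1\mid X)$. Under \textbf{NR}, the redundancies about $S_1$ and about $X$ vanish, and \eqref{eq:split} gives \eqref{eq:values}. Given $S_1$, the first source is constant, so \textbf{NR} and \eqref{eq:split} give $U(X\mid S_1)=0$. Given $X$, each of the two sources determines the fair bit $S_1$. The three mutual informations in \eqref{eq:split} then equal $1$, as does the redundancy by \textbf{FR}, and so $V(S_1\mid X)=0$.
\end{proof}

Without \textbf{LP} the two dropped terms have to be inspected, and this amounts to the evaluations made in \cite{matthias2025}. The simplification we claim is for Theorem~\ref{thm:main} and its version with swap invariance.

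\subsection{Relation to Earlier Arguments}\label{sec:relation}

The proof in \cite{matthias2025} rests on their Lemma~1, which places a pairwise redundancy between the co-information and the smaller of the two mutual informations, with and without conditioning. The lower bound comes from a case analysis of the coefficient $f(\{i\})+f(\{j\})-f(\{i,j\})$. Four redundancies are then bounded. Two of them are conditional, and these require four conditional mutual informations to be computed.

The proof above keeps the example and the swap, and removes the lemma and all conditional computations. The saving comes from the choice of quantities. For redundancy, the contradiction is carried by the conditional term $I_\cap(\{1\},\{2\};S_1\mid X)$, which must be shown to be large. For $U$ and $V$, it is carried by the two unconditional terms in \eqref{eq:values}, and one observation evaluates both. Of the conditional terms we need only the sign, which is the hypothesis \textbf{LP} itself.

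Each ingredient has a precedent. Bertschinger et al.~\cite[Section~4]{bertschinger2013} noted that the chain rule makes a non-negative redundancy monotone in the target; Step~1 applies this remark to other sums of atoms. For two sources, Rauh et al.~\cite[Section~IV-C]{rauh2014} used the XOR example to show that the identity property prevents synergy from being monotone in the target, and hence from obeying a chain rule. The proof of \cite[Proposition~5]{rauh2017} compares the unique information about $S_1$ with that about $(S_1,S_2)$ in order to bound redundancy. Step~2 adds these two comparisons, so that the identity property never enters. Finally, a count of three bits against two appears, for three sources and one fixed target, in \cite[Theorem~1]{bertschinger2013}, \cite[Theorem~2]{rauh2014} and \cite[Lemma~2]{matthias2025}. Here two sources suffice because the target varies.

\section{Generality of the Counting Argument}\label{sec:generality}

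This section gives two further uses of the count. Neither is needed for Theorem~\ref{thm:main}.

\subsection{Decompositions without a Chain Rule}

The chain rule served only to establish \eqref{eq:grow}. We can therefore replace all three properties by a data processing inequality for the atoms.

\begin{thm}[Inconsistency of target monotonicity]\label{thm:mono}
Let $n\geq 2$. No PID on $n$ sources satisfies $\Pi(f;g(T))\leq\Pi(f;T)$ for all $f\in\mathcal{B}_n$, all distributions of $(\mathbf{S},T)$, and all functions $g$.
\end{thm}

\begin{proof}
Suppose that $\Pi$ does. Let $O$ be the target that is constantly zero, and put $\Pi'(f;T):=\Pi(f;T)-\Pi(f;O)$, with the same sources in both terms. Since $I(\mathbf{a};O)=0$, this is again a PID. It satisfies \textbf{LP} because $O$ is a function of $T$. It satisfies $U(T_1,T_2)\geq U(T_1)$ and $V(T_1,T_2)\geq V(T_2)$ because $T_1$ and $T_2$ are functions of $(T_1,T_2)$. Step~2 of the proof of Theorem~\ref{thm:main} uses nothing else.
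\end{proof}

Rauh et al.~\cite[Section~V]{rauh2017} ask whether all components of a decomposition can be monotone in the target. By Theorem~\ref{thm:mono} they cannot. For non-negative decompositions with two sources, this can also be assembled from the passages of \cite{rauh2014,rauh2017} cited in Section~\ref{sec:relation}.

\subsection{Gaussian Variables}\label{sec:gauss}

Matthias et al.~\cite[Section~6]{matthias2025} leave open whether a PID defined only for continuous variables could have all three properties. This is impossible if its domain includes the non-degenerate Gaussian distributions. In this setting, the average that defines a conditional quantity is an integral.

\begin{thm}[Inconsistency for Gaussian variables]\label{thm:gauss}
Let $n\geq 2$. No PID satisfies \textbf{LP}, \textbf{TCR} and \textbf{REI} on the class of non-degenerate jointly Gaussian distributions with $n$ scalar sources and a target of dimension one or two.
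\end{thm}

\begin{proof}
Suppose that one does. Swapping $T_1$ and $T_2$, discarding one of them, or conditioning on one of them gives another distribution in the class. Hence \eqref{eq:split} and \eqref{eq:grow} hold as before. Let $A,B,N_1,\ldots,N_n$ be independent standard normal variables, and put
\[
T:=(A,B),\qquad S_1:=A+N_1,\qquad S_2:=A+2B+N_2,\qquad S_i:=N_i\quad(i\geq 3).
\]
The covariance matrices of $(S_1,S_2)$ without conditioning, given $A$, given $B$, and given $T$ are, in this order,
\[
\begin{pmatrix}2&1\\1&6\end{pmatrix},\qquad
\begin{pmatrix}1&0\\0&5\end{pmatrix},\qquad
\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
\begin{pmatrix}1&0\\0&1\end{pmatrix}.
\]
We use the Gaussian formula $I(Y;W)=\frac12\log\bigl(\det\operatorname{Cov}(Y)/\det\operatorname{Cov}(Y\mid W)\bigr)$; the sources $S_i$ with $i\geq3$ contribute nothing. By \textbf{LP}, $I_\cap(\{1\},\{2\};A)\leq I(S_2;A)$, and $U(B)=0$ because $S_1$ is independent of $B$. So \eqref{eq:split} gives
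\[
U(A)\geq I(S_1;A)-I(S_2;A)=\tfrac12\log\tfrac53,\qquad
V(B)=I(\mathbf{S};B)-I(S_2;B)=\tfrac12\log\tfrac{11}{9}.
\]
The count now reads
\[
\tfrac12\log 11=I(\mathbf{S};T)\geq I(S_2;T)+U(A)+V(B)\geq\tfrac12\log\bigl(6\cdot\tfrac53\cdot\tfrac{11}{9}\bigr)=\tfrac12\log\tfrac{110}{9},
\]
which is false.
\end{proof}

\section{Discussion}

\paragraph{Target Chain Rule.}
One might try to save the chain rule by defining conditional atoms in some way other than by averaging. The count shows that this cannot succeed under \textbf{LP} and \textbf{REI} if the new conditional atoms are non-negative. Any rule that writes each $\Pi(f;(T_1,T_2))$ as $\Pi(f;T_1)$ plus a non-negative term yields \eqref{eq:grow}, and Step~2 then applies.

\paragraph{Target Monotonicity.}
Our argument needs both $U$ and $V$ to grow with the target. For two sources, these are a unique information and the synergy. It does not settle the narrower question in \cite{rauh2017} of whether, in a non-negative decomposition, redundant and unique information can both be monotone when synergy need not be.

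\section{Conclusion}

Local positivity, the target chain rule and re-encoding invariance force unique and synergistic information to persist when a target is enlarged. For two independent fair bits and their parity, there is not enough mutual information to hold both alongside what the second source provides. This count proves the inconsistency for every $n\geq 2$.

\end{document}
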